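# Doubly logarithmic convergence of transport map MCMC with samplewise monotonicity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport map MCMC builds Metropolis–Hastings proposals from a triangular polynomial map fitted to the past states of the chain. Its convergence theory assumes that the map is monotone everywhere, whereas the fit enforces monotonicity only at those states. We analyze the algorithm with these samplewise constraints, imposed by the logarithmic barrier in the objective, for targets on a convex body. The map can fold just beyond the most extreme state, and the region behind the fold then receives neither proposals nor constraints. We show that the chain is nevertheless ergodic, in every dimension and for every polynomial degree, with error $O(1/\log\log K)$ after $K$ steps for log-concave targets. This doubly logarithmic scale is attained. For cubic maps and the uniform distribution on the $\ell^1$ ball in dimension $n\ge6$, the error is almost surely of exact order $(\log\log K)^{-n/(n-1)}$. In one dimension we determine the sharp constant in the position of the most extreme state. A lower bound $\lambda>0$ on the map derivatives at the samples removes the folds in time polynomial in $1/\lambda$, but has no effect on the first $c/\lambda$ steps.

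## 1. Introduction

Adaptive Markov chain Monte Carlo (MCMC) algorithms tune a Metropolis–Hastings proposal using states that the chain has already produced [1, 2]. The transport map sampler of Parno and Marzouk [3] extends this idea to strongly non-Gaussian proposals. It fits a lower triangular polynomial map that makes the past states look standard Gaussian, draws a simple proposal in the image space, and returns through the inverse map. The fit consists of one convex program per coordinate.

This paper concerns the constraints of that program. The ergodicity theorem in [3] requires every map to be globally bi-Lipschitz. The algorithm requires positive diagonal derivatives only at the past states, and the authors report that this suffices in practice. But the relaxation creates a feedback loop. If a diagonal derivative changes sign, the map *folds*, and its increasing branches miss part of the target. The chain produces no states there, so the next fit has no constraints there. We ask whether the sampler recovers the missing region, and how quickly.

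Loss of monotonicity away from the samples is a recognized issue. It is discussed in [4, §5.3], where it is described as typically affecting only the tails, and it motivates parameterizations that are monotone by construction [4, 5]. It has also been noted recently for generative models [6]. With $K$ independent samples the damage is small: the monotonicity regions form a Vapnik–Chervonenkis class, so the missing mass is $O(\log K/K)$ [7]. We know of no analysis in which the map also determines where the samples fall.

The general theory of adaptive MCMC does not supply one. Its usual hypotheses combine diminishing adaptation with uniform control of mixing [2, 8], whereas a folded map gives a reducible kernel. Kernels with different invariant laws are allowed in [9], provided that those laws converge, which is the point at issue here. Recent spectral gap certificates for transport proposals [10] concern invertible flows. The lower bounds of Brown and Rosenthal [11] hold for every adaptation plan, so they cannot detect a slowdown in a family that contains a uniformly ergodic kernel, as ours does. Closest in spirit is Vihola's study of adaptive Metropolis without its covariance safeguard [12].

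We will show that the chain is ergodic, and we will bound its error through the isoperimetric profile of the target. We will then identify a condition on a single marginal under which the error decays only as a power of $1/\log\log K$. The condition says that the limiting optimization problem has a positive Lagrange multiplier at an endpoint of the support. Such singular multipliers are familiar from Burg entropy maximization [13]. What is new here is their effect on the dynamics of a sampler. The upper and lower bounds match for targets as simple as the uniform distribution on an $\ell^1$ ball, where the same chain without adaptation has the usual $K^{-1/2}$ Monte Carlo error.

Section 2 describes the fitted maps, and Section 3 defines the sampler. Section 4 contains the convergence analysis, Section 5 gives examples, and Section 6 discusses the scope of the results. The lemmas are proved in the appendices.

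## 2. Transport maps fitted to samples

Let $\Theta\subset[-D,D]^n$ be a convex body. The target $\pi$ is a bounded probability density that vanishes outside $\Theta$ and is continuous and positive in its interior. We also write $\pi$ for the associated measure, and $|E|$ for the Lebesgue measure of $E$. Positive constants $c,C$ may change from line to line. They depend only on the target and the fixed settings of the algorithm, and never on $\lambda$.

### 2.1. Optimization problem

Fix a degree $p\ge1$. Let $\mathcal P_i$ be a linear space of polynomials in $\theta_1,\dots,\theta_i$ of degree at most $p$ that contains $1,\theta_i,\dots,\theta_i^p$. This covers the total-order, no-mixed-terms and diagonal bases of [3]. Let $\|\cdot\|$ be the Euclidean norm of the coefficients in a fixed polynomial basis.

Given points $\theta^1,\dots,\theta^K\in\Theta$, the component $T_i^K$ of the map $T^K$ solves

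$$
\begin{aligned}
\min_{S\in\mathcal P_i,\ \|S\|\le B}\quad & k_R\|S-\theta_i\|^2+\sum_{k\le K}\Big[\tfrac12S(\theta^k)^2-\log\partial_iS(\theta^k)\Big]\\
\text{s.t.}\quad&\partial_iS(\theta^k)\ge\lambda,\qquad k\le K .
\end{aligned}\tag{2.1}
$$

Here $k_R>0$, $0\le\lambda\le1$ and $-\log0=+\infty$. The radius $B>\max_i\|\theta_i\|$ supplies the compact parameter set that is also assumed in [3]. The minimizer is unique, and $T^0$ is the identity.

The value suggested in [3] is $\lambda=10^{-8}$, with the logarithm serving as a barrier. **We take $\lambda=0$ except in Section 4.4.**

### 2.2. Folds

For a triangular map $T$, put

$$
u_i=\partial_iT_i,\qquad d_T=\prod_{i=1}^n\max(u_i,0),\qquad \Omega_T=\{\theta\in\Theta:d_T(\theta)>0\}.
$$

We write $u_i^K,d_K,\Omega_K$ for the objects belonging to $T^K$. All $K$ samples lie in $\Omega_K$. The mass hidden behind the folds is

$$m_K=1-\pi(\Omega_K).$$

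Three properties of the fit hold for any sequence of samples.

**Lemma 2.1 (Properties of the fit).** *Let $b=1/(np)$.*

*(a) We have $\sum_{k\le K}1/u_i^K(\theta^k)\le(1+D^2/4)K$.*

*(b) There is a constant $c_0>0$ such that $\min_iu_i^K>c_0$ on some ball $O_K$ of radius $c_0$ centered in $\Theta$. Moreover, for all $\delta>0$,*

$$\Big|\Big\{\theta\in[-D,D]^n:\ \big|\textstyle\prod_iu_i^K(\theta)\big|\le\delta\Big\}\Big|\le C\delta^b.$$

*(c) For $0\le K<K'$,*

$$
\sum_{k\le K}(T_i^{K'}-T_i^K)^2(\theta^k)+\sum_{K<k\le K'}\frac{u_i^K(\theta^k)}{u_i^{K'}(\theta^k)}\le C(K'-K).
$$

The population counterpart of $T^K$ is the map $T^*$ whose $i$th component minimizes

$$
\mathcal J_i(S)=\int\big(\tfrac12S^2-\log\partial_iS\big)\,d\pi\quad\text{over }S\in\mathcal P_i,\ \|S\|\le B,\ \partial_iS\ge0\text{ on }\Theta.\tag{2.2}
$$

It exists and is unique by lower semicontinuity and strict convexity.

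## 3. MCMC with folded maps

### 3.1. Proposals from a fixed map

Let the reference proposal density $q(r'\mid r)$ be positive and continuously differentiable. Gaussian random walks and Gaussian independence proposals both qualify.

The inverse of a folded map is not defined in [3], so we must specify it. We use the increasing branches, on which the objective in (2.1) is finite. From $\theta\in\Omega_T$, draw $r'\sim q(\cdot\mid T(\theta))$. For $i=1,\dots,n$, choose $\theta_i'$ uniformly among the solutions $x\in[-D,D]$ of

$$T_i(\theta'_{<i},x)=r_i',\qquad u_i(\theta'_{<i},x)>0.$$

Reject if there is no solution. Let $N_T(\theta')\in[1,p^n]$ be the product of the numbers of solutions. The proposal density is

$$Q_T(\theta'\mid\theta)=q\big(T(\theta')\mid T(\theta)\big)\,d_T(\theta')/N_T(\theta'),$$

and we apply the Metropolis–Hastings rule. When all diagonal derivatives are positive everywhere, this is exactly the kernel of [3].

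Accepted moves land in $\Omega_T$ with density

$$t_T(\theta,\theta')=\min\{Q_T(\theta'\mid\theta),\ \pi(\theta')Q_T(\theta\mid\theta')/\pi(\theta)\}.$$

The kernel is therefore reversible for $\pi(\cdot\mid\Omega_T)$. Since the coefficients of $T$ are bounded,

$$
c\min\Big\{d_T(\theta'),\frac{\pi(\theta')d_T(\theta)}{\pi(\theta)}\Big\}\le t_T(\theta,\theta')\le C\,d_T(\theta').\tag{3.1}
$$

For the identity map, (3.1) gives $t_T\ge c\pi(\theta')$. Thus the unadapted chain is uniformly ergodic.

### 3.2. Adaptation

Start at an interior point $\theta^1$ and fix an update period $K_U\ge1$. At each *update time* $K\in K_U\mathbb N_0$, solve (2.1) with the first $K$ states, and set $T^k=T^K$ for $K\le k<K+K_U$. The step from $\theta^k$ to $\theta^{k+1}$ uses $T^k$. The constraints ensure that $\theta^k\in\Omega_k$ at all times.

Let $\mathcal F_k$ be generated by the first $k$ states. Define

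$$
\mu_K=\frac1K\sum_{k\le K}\delta_{\theta^k},\qquad
\bar\mu_K=\frac1K\sum_{k\le K}\pi(\cdot\mid\Omega_k),\qquad
\mathcal D_K=\sup_E|\mu_K(E)-\pi(E)|,
$$

where the supremum is over axis-parallel boxes. The discrepancy $\mathcal D_K$ is our measure of error.

## 4. Convergence analysis

### 4.1. Why a fold moves slowly

We begin with a heuristic, which the proofs do not use. Let $n=1$, and suppose that the map folds at a point $R$ to the right of all samples. Stationarity of (2.1) with respect to $R$ forces the average of $1/(R-\theta^k)$ to take a value determined by the sample moments and the map coefficients. Suppose this value exceeds what the bulk of $\pi$ supplies by $\omega>0$.

The excess must come from samples near the fold. If they are in equilibrium up to distance $\ell$ from $R$, they supply about $\pi(R)\log(1/\ell)$. A fold that advanced by $\ell$ during the second half of the run leaves a layer of that width underpopulated. This suggests

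$$\frac{dR}{d\log K}\approx e^{-\omega/\pi(R)},\qquad\text{and hence}\qquad \pi(R)\approx\frac{\omega}{\log\log K}.$$

### 4.2. Ergodicity of the adaptive chain

By (3.1), the chain approaches a fold rarely but then tends to stay for a long time. Our first lemma shows that these effects balance, even under adaptation. Let $j(k)$ be the last $j<k$ at which the step from $\theta^j$ to $\theta^{j+1}$ was accepted, with $j(k)=0$ if there is none.

**Lemma 4.1 (Time spent near folds).** *Almost surely $j(k)\to\infty$ and $d_k(\theta^k)\ge c\,d_{j(k)}(\theta^k)$. Let $f_0=0$, and let $f_j\ge0$ be $\mathcal F_j$-measurable random functions with $\int_{\Omega_j}f_j\,(\pi+d_j)\,d\theta\le Cj^{-\sigma}$ for some $\sigma\in(0,1)$. Then $\mathbb Ef_{j(k)}(\theta^k)\to0$, and almost surely*

$$\sum_{k\le K}f_{j(k)}(\theta^k)=O(K^{1-\sigma/2}).$$

The chain therefore equilibrates within the region it can reach. Below, $W_1$ is the Wasserstein-1 distance.

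**Lemma 4.2 (Local equilibrium).** *There is $a\in(0,1)$ such that, almost surely for all large $K$,*

$$W_1(\mu_K,\bar\mu_K)\le K^{-a},\qquad \sup_{E\ \mathrm{box}}|\mu_K(E)-\bar\mu_K(E)|\le K^{-a}.$$

*For each bounded measurable $f$, almost surely $\mu_K(f)-\bar\mu_K(f)=O(K^{-a})$. If $m_K\to0$ almost surely, the law of $\theta^K$ converges to $\pi$ in total variation.*

The growth of that region is controlled by isoperimetry. Let $\pi^+(E)=\liminf_{t\downarrow0}\pi(E^t\setminus E)/t$, where $E^t$ is the $t$-neighborhood of $E$. For $0<m\le\frac12$, put

$$
I(m)=\inf\{\pi^+(E):m\le\pi(E)\le1-m\},\qquad \Phi(y)=\sup\{m:I(m)\le y\},
$$

with $\sup\emptyset=0$. We use two standard inequalities:

- If $\pi$ is log-concave, then $I(m)\ge cm$ [14].
- If $\pi$ is bounded below on $\Theta$, then $I(m)\ge cm^{(n-1)/n}$. This is the relative isoperimetric inequality [15].

For a general target, apply the second inequality on a convex body in the interior of $\Theta$ with mass at least $1-m/2$. This gives $I(m)>0$, so $\Phi(y)\to0$ as $y\to0$.

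**Lemma 4.3 (Hidden mass).** *Almost surely, $m_K\le\Phi(C/\log\log K)+K^{-c}$ for all large $K$.*

These lemmas yield our first main result.

**Theorem 4.4 (Ergodicity and upper bound).** *The law of $\theta^K$ converges to $\pi$ in total variation, and $\mu_K(f)\to\pi(f)$ almost surely for each bounded measurable $f$. Almost surely, $T^K\to T^*$ and*

$$\max(m_K,\mathcal D_K)\le\Phi\Big(\frac{C}{\log\log K}\Big)+K^{-c}\quad\text{for all large }K.$$

*The right side is $O(1/\log\log K)$ if $\pi$ is log-concave. It is $O((\log\log K)^{-n/(n-1)})$ if $n\ge2$ and $\pi$ is bounded below on $\Theta$.*

*Proof.* We have $\|\bar\mu_K-\pi\|_{TV}\le K^{-1}\sum_{k\le K}m_k$. Bound the terms with $k\ge\sqrt K$ by Lemma 4.3 and the others by one. Lemma 4.2 then gives everything except convergence of the maps.

Let $S$ be a limit point of $T_i^K$. The states are dense in $\Theta$, so $\partial_iS\ge0$ there. For $\delta,t\in(0,1)$, put $S_t=(1-t)T_i^*+t\theta_i$. Optimality at update times gives

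$$\mu_K\big(\tfrac12(T_i^K)^2-\log(u_i^K+\delta)\big)\le\mu_K\big(\tfrac12S_t^2-\log\partial_iS_t\big)+C/K.$$

Pass to the limit in $K$ and then let $\delta\downarrow0$. By convexity, $\mathcal J_i(S)\le(1-t)\mathcal J_i(T_i^*)+t\mathcal J_i(\theta_i)$. Letting $t\downarrow0$ shows that $S=T_i^*$. ∎

If every $\partial_iT_i^*$ is strictly positive on $\Theta$, the folds thus disappear after a finite time. We turn to a case in which they never do.

### 4.3. A doubly logarithmic lower bound

Write $x=\theta_1$, $x_k=\theta_1^k$ and $M_K=\max_{k\le K}x_k$. Let $\pi_1$ be the marginal density of $x$, with support $[\alpha,\beta]$, and let $S_*=T_1^*$.

**Definition 4.5 (Edge condition).** The edge condition holds if:

1. $\pi_1(x)\sim A(\beta-x)^h$ as $x\uparrow\beta$, for some $A,h>0$;
2. $\|S_*\|<B$, and $S_*'$ has a simple zero at $\beta$;
3. with $\psi$ the polynomial defined by $\psi'(x)=S_*'(x)/(\beta-x)$ and $\psi(0)=0$,

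$$\omega:=\int S_*\psi\,d\pi_1-g>0,\qquad\text{where } g:=\int\frac{d\pi_1(x)}{\beta-x}.$$

The number $\omega$ is the derivative of $\mathcal J_1$ in the direction $\psi$, which moves the fold outward. It equals $|S_*''(\beta)|$ times the Lagrange multiplier of the constraint $S'(\beta)\ge0$.

Assume the edge condition for the rest of this subsection. By Theorem 4.4, for large $k$ the polynomial $u_1^k$ has a unique zero $R_k$ near $\beta$, and $R_k\to\beta$. For $z>M_K$, put

$$G_K(z)=\frac1K\sum_{k\le K}\frac1{z-x_k}.$$

**Lemma 4.6 (Position of the fold).** *Almost surely, $G_K(R_K)\to g+\omega$ along update times, and $M_k<R_k<\beta$ for all $k$ from some random update time $k_0$ on.*

Let $Z_k=\max_{k_0\le l\le k}R_l$ be the farthest position of the fold so far, with $Z_k=Z_{k_0}$ for $k<k_0$. Then $Z_k<\beta$ and $Z_k\uparrow\beta$.

**Lemma 4.7 (Speed of the fold).** *Let $0<\zeta<\omega/A$. There is $\delta>0$ with the following property. For update times $K_l\sim(1+\delta)^l$, the distances $\epsilon_l=\beta-Z_{K_l}$ almost surely satisfy*

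$$1-\epsilon_{l+1}/\epsilon_l\le K_l^{-c}+\exp(-\zeta\epsilon_l^{-h})\quad\text{for all large }l.$$

**Lemma 4.8 (Converse in one dimension).** *If $n=1$, then $\limsup A(\beta-M_K)^h\log\log K\le\omega$ almost surely.*

We can now prove the law predicted in Section 4.1.

**Theorem 4.9 (Lower bound and sharp constant).** *Under the edge condition, almost surely*

$$\liminf_{K\to\infty}\ \pi_1(M_K)\log\log K\ \ge\ \omega.\tag{4.1}$$

*If $n=1$, the limit exists and equals $\omega$. In every dimension, almost surely for all large $K$,*

$$\min(m_K,\mathcal D_K)\ge c(\log\log K)^{-(h+1)/h}.\tag{4.2}$$

*The same lower bound holds for $\mu_K(f)/\pi(f)-1$ whenever $f$ is bounded, measurable, supported in a compact subset of $\Omega_{T^*}$, and satisfies $\pi(f)\ne0$.*

*Proof.* Fix $0<\zeta_1<\zeta<\omega/A$. For large $L$, let $i$ be the first index with $\epsilon_i^h<\zeta_1/\log L$. Since every $\epsilon_l$ is positive, $i\to\infty$ with $L$. Lemma 4.7 gives $\epsilon_i/\epsilon_{i-1}\to1$, so $\epsilon_i^h\sim\zeta_1/\log L$. If $i<L$, then

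$$\sum_{l=i}^{L-1}\Big(1-\frac{\epsilon_{l+1}}{\epsilon_l}\Big)\le\sum_{l\ge i}K_l^{-c}+L^{1-\zeta/\zeta_1}\longrightarrow0.$$

Hence $\epsilon_L^h\ge(1-o(1))\zeta_1/\log L$, and this also holds if $i\ge L$. Since $\log L\sim\log\log K_L$ and $\zeta_1$ is arbitrary,

$$\liminf A(\beta-Z_K)^h\log\log K\ge\omega.$$

This proves (4.1), and Lemma 4.8 completes the case $n=1$.

The set $\{x>Z_K\}$ is disjoint from $\Omega_K$ and contains none of the first $K$ states. Its mass is asymptotic to $A(\beta-Z_K)^{h+1}/(h+1)$, which proves (4.2).

Finally, the support of $f$ lies in $\Omega_k$ for large $k$, so $\pi(f\mid\Omega_k)=\pi(f)/(1-m_k)$. The last claim follows from (4.2) and Lemma 4.2. ∎

In particular, the first passage beyond a level $z$ near $\beta$ takes at least $\exp\exp\big((\omega-o(1))/\pi_1(z)\big)$ steps. The vanishing of $\pi_1$ at $\beta$ makes this slowdown permanent, but the delay also occurs without it. If we truncate the target to $\{x\le z'\}$ with $z<z'<\beta$ and reuse the same random numbers, the new chain agrees with the old one until the old one passes $z'$.

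### 4.4. A positive lower bound on the derivatives

A positive $\lambda$ keeps the folds a fixed distance from the samples. The next result shows when this begins to matter.

**Proposition 4.10.** *Let $\lambda\in(0,1]$.*

*(a) When driven by the same random numbers, the chains with parameters $\lambda$ and $0$ have the same states and maps for all $k\le1/(\lambda(1+D^2/4))$.*

*(b) Suppose that balls of radius $r\le1$ centered in $\Theta$ have mass at least $cr^\nu$. Then the last time at which $\Omega_k\ne\Theta$ has expectation at most $C\lambda^{-2n-\nu}$.*

*Proof.* In the range of (a), Lemma 2.1(a) shows that the solution for $\lambda=0$ already satisfies $u_i^K(\theta^k)\ge\lambda$ at the samples. The two fits therefore agree.

For (b), choose $r=c\lambda$ so that, after each update, all $u_i\ge\lambda/2$ within distance $4r$ of every past state. Cover $\Theta$ by $O(r^{-n})$ closed balls of radius $r$ centered in $\Theta$, and mark a ball once it has been visited.

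At an update time, if some ball is unmarked, connectedness gives an unmarked ball that meets a marked one. By (3.1), the next step visits it with probability at least $c\lambda^{n+\nu}$. All balls are thus marked in expected time $C\lambda^{-2n-\nu}$. Every later fit has $u_i\ge\lambda/2$ on all of $\Theta$. ∎

For $D=1$ and $\lambda=10^{-8}$, the two chains coincide for $8\times10^7$ steps. Under the edge condition, Theorem 4.9 and part (a) show that the error at time $c/\lambda$ is at least $c(\log\log(1/\lambda))^{-(h+1)/h}$, almost surely for all small $\lambda$.

## 5. Examples

We now verify the edge condition. In each example, $B$ is any admissible radius larger than the norm of the minimizer that we exhibit.

### 5.1. Cubic maps and symmetric marginals

Let $p=3$, the degree used in the experiments of [3]. Let $\pi_1$ be even on $[-1,1]$, with $\pi_1(x)\sim A(1-x)^h$.

Without the norm constraint, the minimizer of (2.2) is odd, by symmetry and uniqueness. The odd cubics that increase on $[-1,1]$ are $sP+tx^3/3$ with $s,t\ge0$, where $P=x-x^3/3$. On the boundary $t=0$, the best choice is $s=(\mathbb EP^2)^{-1/2}$. At this point, $s$ times the derivative of $\mathcal J_1$ in $t$ equals

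$$
\frac{3\mathbb Ex^4-\mathbb Ex^6}{9\mathbb Ex^2-6\mathbb Ex^4+\mathbb Ex^6}-\mathbb E\frac{x^2}{1-x^2}.\tag{5.1}
$$

If (5.1) is positive, convexity gives $S_*=sP$. Then $\psi=s(x+x^2/2)$, and

$$\omega=\frac{\mathbb E[xP]}{\mathbb EP^2}-\mathbb E\frac1{1-x^2},$$

which is again (5.1). So positivity of (5.1) implies the edge condition.

For a marginal concentrated near zero, the leading terms of (5.1) are $\mathbb Ex^4/(3\mathbb Ex^2)-\mathbb Ex^2$. This has the sign of the excess kurtosis.

### 5.2. Uniform distribution on the $\ell^1$ ball

**Corollary 5.1.** *Let $\pi$ be uniform on $\{\theta\in\mathbb R^n:\sum_i|\theta_i|\le1\}$, with $n\ge6$ and $p=3$. Almost surely, for all large $K$,*

$$c(\log\log K)^{-n/(n-1)}\le\mathcal D_K\le C(\log\log K)^{-n/(n-1)}.$$

*The same bounds hold for $m_K$.*

*Proof.* Here $\pi_1(x)=\frac n2(1-|x|)^{n-1}$, so $h=n-1$. By Theorems 4.4 and 4.9, it suffices to show that (5.1) is positive. Put

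$$
v=\mathbb Ex^2=\frac2{(n+1)(n+2)},\quad
r_1=\frac{\mathbb Ex^4}{\mathbb Ex^2}=\frac{12}{(n+3)(n+4)},\quad
r_2=\frac{\mathbb Ex^6}{\mathbb Ex^4}=\frac{30}{(n+5)(n+6)}.
$$

For $n\ge6$ we have $r_1\le2/15$, $r_2\le5r_1/2$ and $r_1\ge56v/15$. The first term of (5.1) therefore satisfies

$$
r_1\frac{3-r_2}{9-6r_1+r_1r_2}\ge r_1\frac{3-5r_1/2}{9-6r_1+5r_1^2/2}\ge\frac{56v}{15}\cdot\frac{120}{371}=\frac{64}{53}v,
$$

because the middle fraction decreases on $[0,2/15]$.

For the second term, use $1/(1-x^2)\le\frac12\big(1+1/(1-|x|)\big)$ and

$$\mathbb E\frac{x^4}{1-|x|}=\frac{n+4}{n-1}\,\mathbb Ex^4\le2\,\mathbb Ex^4.$$

These give $\mathbb E[x^2/(1-x^2)]\le v(1+\frac32r_1)\le\frac65v$. Thus $\omega\ge2v/265>0$. ∎

The same computation applies to the one-dimensional target $\pi(x)=3(1-|x|)^5$, for which Theorem 4.9 gives the exact limit in (4.1).

### 5.3. Maps of arbitrary degree

No fixed choice of degree avoids the phenomenon.

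**Proposition 5.2.** *For every $p\ge2$ and $h>0$, some density on $[-1,1]$, smooth and positive in the interior, satisfies the edge condition with exponent $h$.*

*Proof.* Let $S(x)=L\big(1-(1-x)^2/2\big)$, which increases from $-L$ to $L$. For $|x|<1$, define a linear functional on $\mathcal P_1$ by

$$\ell_x(\varphi)=S(x)\varphi(x)-\varphi'(x)/S'(x).$$

Suppose that $\ell_x(\varphi)\ge0$ for all $x$. Then $\varphi e^{-S^2/2}$ is monotone, so it lies between its endpoint values. On the fixed interval $[1-\sqrt3,0]$, where $|S|\le L/2$, this gives $|\varphi|\le e^{-3L^2/8}\max_{[-1,1]}|\varphi|$. For large $L$, equivalence of norms on $\mathcal P_1$ forces $\varphi=0$.

The convex cone $\{\int\ell_x\,w(x)\,dx:0\le w\in C_c^\infty(-1,1)\}$ thus lies in no closed half-space, and so it is the whole dual space. Choose $w$ such that

$$\int\ell_x(\varphi)\big((1-x)^h+w(x)\big)\,dx=\varphi'(1)\quad\text{for all }\varphi\in\mathcal P_1,$$

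and normalize $\pi_1=A\big((1-x)^h+w\big)$. The derivative of $\mathcal J_1$ at $S$ toward any feasible $\tilde S$ is $A\tilde S'(1)\ge0$. Hence $S_*=S$, $\psi=Lx$ and $\omega=AL>0$. ∎

## 6. Conclusions

Enforcing monotonicity only at the samples preserves the ergodicity of transport map MCMC on a convex body, but it can reduce the rate of convergence to a power of $1/\log\log K$. The logarithmic barrier is responsible for both facts. It pushes the folds away from the explored region, but under the edge condition it can move a fold only at a speed that is exponentially small in the reciprocal of the local density. Meanwhile the chain equilibrates at a polynomial rate within the region it can reach, so the error appears as a persistent bias.

This gives a quantitative reason to use globally monotone parameterizations [4, 5] inside an adaptive sampler, or to treat $\lambda$ as a tuning parameter. The constants can be small, as they are for the $\ell^1$ ball, and we have not measured the bias numerically.

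Our analysis assumes bounded convex support and a single-stage reference proposal that does not depend on the map. The lower bound also uses the restriction to increasing branches. It does not apply to a sampler that deliberately proposes on decreasing branches, or that mixes in a fixed proposal as in [2]. Unbounded targets remain open, as does the sharp constant in dimension $n\ge2$.

## Appendix A. Proof of ergodicity

### A.1. Properties of the fit

*Proof of Lemma 2.1.* Let $J_K$ be the objective in (2.1), and write $S=T_i^K$ and $u=\partial_iS$. Since $u>0$ at the samples, only the norm constraint can be active. Thus

$$DJ_K(S)[\tilde S-S]\ge0\quad\text{whenever }\tilde S\in\mathcal P_i,\ \|\tilde S\|\le B.\tag{A.1}$$

(a) Take $\tilde S=\theta_i$. The regularizer contributes a nonpositive term to (A.1), so

$$\sum_{k\le K}\frac1{u(\theta^k)}\le\sum_{k\le K}\big[1+S(\theta^k)(\theta_i^k-S(\theta^k))\big]\le K(1+D^2/4).$$

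(b) The case $K=0$ is immediate. Otherwise, (a) gives a sample at which $\sum_i1/u_i^K\le C$. The $u_i^K$ are uniformly Lipschitz near the cube, which provides $O_K$.

The Remez-type inequality of [16] states that a nonzero polynomial $P$ of degree at most $m$ on a convex body $E\subset\mathbb R^n$ satisfies

$$\big|\{\theta\in E:|P(\theta)|\le\delta\max_E|P|\}\big|\le4n\delta^{1/m}|E|.$$

Apply it on the cube to $P=\prod_iu_i^K$, whose maximum is at least $c_0^n$.

(c) Let $\tilde S=T_i^{K'}$ and $\tilde u=\partial_i\tilde S$. Adding the inequalities (A.1) for $K$ and $K'$ gives

$$\big(DJ_K(\tilde S)-DJ_K(S)\big)[\tilde S-S]\le\sum_{K<k\le K'}\Big[\tilde S(S-\tilde S)+1-\frac u{\tilde u}\Big](\theta^k).$$

The left side is at least $\sum_{k\le K}(\tilde S-S)^2(\theta^k)$, because the regularizer and the logarithmic terms are convex. Since $S$ and $\tilde S$ are bounded, (c) follows. ∎

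By compactness, $\int_{O_K}S^2\,d\pi\ge c\|S\|^2$ for all polynomials $S$ of degree at most $p$. In particular, $\pi(\Omega_K)\ge\pi(O_K)\ge c$, so $\bar\mu_K$ has a uniformly bounded density. Also, (3.1) yields

$$t_{T^k}(\theta,\theta')\ge c\,e_k(\theta)\,\pi(\theta')\quad\text{for }\theta'\in O_k,\qquad e_k:=\frac{d_k}{d_k+\pi}\ge c\,d_k.\tag{A.2}$$

### A.2. Time spent near folds

*Proof of Lemma 4.1.* Suppose that $\theta^{j+1}=\dots=\theta^k=\theta$. We claim that $u_i^k(\theta)\ge c\,u_i^j(\theta)$. This is trivial if there is no update in $(j,k]$.

Otherwise, apply Lemma 2.1(c) across the first such update. The $K_U$ new states lie in $\Omega_j$ and include $\theta$. All the ratios in (c) are therefore positive, and $u_i(\theta)$ falls by a factor of at most $CK_U$. Apply (c) again from the first update in $(j,k]$ to the last. Now all new states equal $\theta$, so $u_i(\theta)$ falls by a further factor of at most $C$. This proves the claim.

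Hence $d_k(\theta)\ge c\,d_j(\theta)$ and $e_k(\theta)\ge c\,e_j(\theta)$. By (A.2), the probability of leaving $\theta$ is at least $c\,e_j(\theta)$ at every step of the stay. All stays are thus finite, and $j(k)\to\infty$.

Using the upper bound in (3.1), and $y(1-cy)^{l-1}\le C/l$ for $y\in[0,1]$, we obtain

$$
\mathbb E\big[f_j(\theta^k);\,j(k)=j\big]\le C\,\mathbb E\int_{\Omega_j}f_j\,d_j\,(1-ce_j)^{k-j-1}\le\frac C{k-j}\,\mathbb E\int_{\Omega_j}f_j\,(\pi+d_j).
$$

Summing over $j$ gives $\mathbb Ef_{j(k)}(\theta^k)\le Ck^{-\sigma}\log k$. Thus $\sum_kk^{\sigma/2-1}f_{j(k)}(\theta^k)$ has finite expectation, which implies the almost sure bound. ∎

Fix $\varepsilon\in(0,1)$ and take $f_j=\mathbf 1\{d_j<Cj^{-\varepsilon}\}$. Lemmas 2.1(b) and 4.1 give

$$
\mathbb P\big(d_k(\theta^k)<k^{-\varepsilon}\big)\to0,\qquad
\#\{k\le K:d_k(\theta^k)<k^{-\varepsilon}\}=O(K^{1-b\varepsilon/2})\ \text{ a.s.}\tag{A.3}
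$$

### A.3. Local equilibrium

We compare the chain with one whose adaptation is frozen, a device from [8]. The additional work is to handle the folds and the discontinuous root counts.

*Proof of Lemma 4.2.* **Step 1: the samples spread out.** Let $\sigma_K$ be the minimum of $\sum_{k\le K}S(\theta^k)^2$ over polynomials $S$ of degree at most $p$ with $\|S\|=1$. By (A.2),

$$\mathbb E[S(\theta^{k+1})^2\mid\mathcal F_k]\ge c\,d_k(\theta^k)\|S\|^2.$$

Apply Azuma's inequality to each entry of the Gram matrix. Almost surely, that matrix differs from the sum of its conditional increments by $O(K^{2/3})$. Then (A.3) with $\varepsilon=1/4$ gives $\sigma_K\ge cK^{3/4}$ for large $K$.

By Lemma 2.1(c), the next update after an update time $K$ changes the coefficients by at most $C\sigma_K^{-1/2}$.

**Step 2: nearby maps have nearby kernels.** Fix a fitted map $T$ and a small $\delta>0$. Suppose that $\|\tilde T-T\|\le\delta$, so that the components and diagonal derivatives change by at most $C_1\delta$ on the cube.

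For fixed $i$ and $\theta_{<i}$, put $F(x)=T_i(\theta_{<i},x)$ on $[-D,D]$ and

$$V=F\big(\{|F'|\le C_1\delta\}\cup\{-D,D\}\big).$$

This is a union of boundedly many intervals of total length $O(\delta)$. Call $\theta$ *exceptional* if, for some $i$, either $|u_i(\theta)|<\sqrt\delta$ or $T_i(\theta)$ is within $2C_1\delta$ of $V$.

The first condition defines a set of volume $O(\delta^{b/2})$, by Lemma 2.1(b). Outside that set, a change of variables in $\theta_i$ shows that the second condition defines a set of volume $O(\sqrt\delta)$. The exceptional set therefore has volume $O(\delta^{b/2})$, and it depends only on $T$ and $\delta$.

Let $\theta$ be nonexceptional, and let $H$ move along the segment from $T$ to $\tilde T$. The equation $H_i(\theta_{<i},x)=H_i(\theta)$ never has a multiple root in $[-D,D]$ or a root at $\pm D$, since either would put $T_i(\theta)$ within $2C_1\delta$ of $V$. The number of increasing roots is thus constant. The diagonal derivatives at $\theta$ keep their signs and change by factors $1+O(\sqrt\delta)$.

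It follows that $t_{\tilde T}=(1+O(\sqrt\delta))\,t_T$ between nonexceptional points. From a nonexceptional state in $\Omega_T$, the two kernels therefore differ by $O(\delta^{b/2})$ in total variation.

**Step 3: coupling.** Given a large $K$, set

$$\eta=K^{-b/40},\qquad L=\lceil\eta^{-1-b/2}\rceil,\qquad\delta=CLK^{-1/4}.$$

Then $\delta=o(\eta)$ and $L\delta^{b/2}=O(K^{-b/20})$. Call $k\le K$ *regular* if $d_k(\theta^k)\ge\eta$ and $\sigma_{K'}\ge K^{1/2}$, where $K'$ is the last update time up to $k$. By Step 1 and (A.3), almost surely only $O(K^{1-c})$ indices are irregular.

Condition on $\mathcal F_k$ with $k$ regular, and put $T=T^k$. All maps used in the next $L$ steps are within $\delta$ of $T$. Run a second chain with the fixed map $T$, started from $\pi(\cdot\mid\Omega_T)$.

While both chains are in $\{d_T\ge\eta\}$, (3.1) shows that both kernels dominate $c\eta\,\pi(\cdot\mid O_k)$. Use this common part to make the chains meet by a simultaneous accepted move, and couple them maximally afterward. There are four ways to fail:

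- The second chain starts in $\{d_T<\eta\}$. This has probability $O(\eta^b)$.
- Either chain accepts a move into $\{d_T<\eta\}$ or into the exceptional set. By (3.1) and Lemma 2.1(b), this has probability $O(L\eta^{1+b}+L\delta^{b/2})$.
- Neither of these occurs, but the chains do not meet. This has probability at most $(1-c\eta)^L$.
- The chains separate from a common nonexceptional state. By Step 2, this has probability $O(L\delta^{b/2})$.

Consequently, for regular $k$,

$$\big\|\mathbb P(\theta^{k+L}\in\cdot\mid\mathcal F_k)-\pi(\cdot\mid\Omega_k)\big\|_{TV}\le CK^{-c}.\tag{A.4}$$

The index $k=K-L$ is regular with probability tending to one. This proves the assertion about total variation.

**Step 4: averaging.** For $|f|\le1$, split

$$\sum_{k\le K}\big(f(\theta^{k+L})-\mathbb E[f(\theta^{k+L})\mid\mathcal F_k]\big)$$

into $L$ martingales according to $k$ modulo $L$. Each exceeds $K^{2/3}$ in absolute value with probability at most $2e^{-K^{1/3}/8}$.

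Together with (A.4) and Borel–Cantelli, this gives $a_1\in(0,1)$ such that $|\mu_K(f)-\bar\mu_K(f)|\le K^{-a_1}$ almost surely for large $K$. The bound holds simultaneously over any deterministic family of at most $K$ such functions, and the family may depend on $K$.

Apply it to the indicators of grid cells of side $r=K^{-a_1/(n+1)}$. The errors on the cells sum to $O(r)$, so $W_1(\mu_K,\bar\mu_K)=O(r)$. The cells meeting the boundary of any box have $\bar\mu_K$-mass $O(r)$, which gives the bound for boxes. Any $a<a_1/(n+1)$ will do. ∎

### A.4. Hidden mass

*Proof of Lemma 4.3.* Let $v_k=\min_iu_i^k$, which is $C$-Lipschitz on $\Theta$, and let $K_j=2^jK_U$. Write $\operatorname{avg}_j$ for the average over $k\in(K_{j-1},K_j]$, and put $\bar m_j=\operatorname{avg}_jm_k$.

We first show that the regions $\Omega_k$ almost increase. If $K'\ge K_j$, then $v_{K'}>0$ at the first $K_j$ states. With $s=K_j^{-a/2}$, apply the $W_1$ bound to the function $\min\{1,\max(-v_{K'},0)/s\}$. This gives $\bar\mu_{K_j}(v_{K'}\le-s)\le Cs$. The set $\{|v_{K'}|\le s\}$ has volume $O(s^b)$. Hence, for large $j$ and all $K'\ge K_j$,

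$$\operatorname{avg}_j\pi(\Omega_k\setminus\Omega_{K'})\le2^{-cj}.$$

Since $m_k-m_{K'}=\pi(\Omega_{K'}\setminus\Omega_k)-\pi(\Omega_k\setminus\Omega_{K'})$, it follows that

$$0\le\operatorname{avg}_j\pi(\Omega_{K'}\setminus\Omega_k)\le\bar m_j-m_{K'}+2^{-cj}.\tag{A.5}$$

Next we find a period in which the folds barely move. For large $J$, telescoping gives $j\in[J/2,J)$ with $\bar m_j-\bar m_{j+1}\le3/J$. Choose $K'\in(K_j,K_{j+1}]$ with $m_{K'}\ge\bar m_{j+1}$. The average in (A.5) is then at most $4/J$.

Put $v=v_{K'}$ and $\phi=1/\max(v,1/J)$. The map $T^{K'}$ was fitted to between $K_j$ and $2K_j$ states, so Lemma 2.1(a) gives $\mu_{K_j}(\phi)\le C$. Since $\phi$ is $CJ^2$-Lipschitz, we also have $\bar\mu_{K_j}(\phi)\le C$. Using $\phi\le J$, we obtain

$$\int_{\Omega_{K'}}\phi\,d\pi\le2\bar\mu_{K_j}(\phi)+J\operatorname{avg}_j\pi(\Omega_{K'}\setminus\Omega_k)\le C.\tag{A.6}$$

Suppose that $m_{K'}>0$, and let $F(s)=\pi(v\le s)$. For $0<s<c_0$, Lemma 2.1(b) gives $m_{K'}\le F(s)\le1-c_1$ with a constant $c_1\in(0,\frac12]$. The Lipschitz bound on $v$ then gives $F'(s)\ge cI(\min(m_{K'},c_1))$ for almost every such $s$. By (A.6),

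$$C\ge\int_{1/J}^{c_0}\frac{F'(s)}s\,ds\ge cI\big(\min(m_{K'},c_1)\big)\log(c_0J).$$

Because $I(c_1)>0$, this implies $m_{K'}\le\Phi(C/\log J)$ for large $J$. The same bound is trivial if $m_{K'}=0$.

Finally, for $K\ge K_J$, (A.5) with $j+1$ in place of $j$ gives

$$m_K\le\bar m_{j+1}+2^{-cj}\le m_{K'}+2^{-cJ/2}.$$

Choose $J$ with $K_J\le K<K_{J+1}$. ∎

## Appendix B. Motion of the fold

Choose $\rho>0$ and a neighborhood $\mathcal U$ of $S_*$ such that each $S\in\mathcal U$ has $\|S\|<B$, satisfies $S''<0$ on $[\beta-\rho,\beta+\rho]$, and has a critical point in that interval. If $T_1^j\in\mathcal U$, this point is $R_j$, and on $\Omega_j$ we have

$$x<R_j,\qquad d_j\le C(R_j-x).\tag{B.1}$$

Almost surely, this holds for all large $j$.

Put $s_K=K^{-a/3}$ and $\phi_{K,z}(x)=1/\max(z-x,s_K)$. This function is $s_K^{-2}$-Lipschitz, so Lemma 4.2 gives

$$\sup_z\,\sup_{\tau\ge K}|\mu_\tau(\phi_{K,z})-\bar\mu_\tau(\phi_{K,z})|\to0.\tag{B.2}$$

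All statements below hold almost surely.

### B.1. Position of the fold

*Proof of Lemma 4.6.* At a large update time $K$, define the polynomial $\psi_K$ by $\psi_K'=u_1^K/(R_K-x)$ and $\psi_K(0)=0$. Then $\psi_K\to\psi$. No constraint on $T_1^K$ is active, so stationarity in the direction $\psi_K$ gives

$$G_K(R_K)=\mu_K(T_1^K\psi_K)+O(1/K)\longrightarrow g+\omega.\tag{B.3}$$

The first $k$ states all lie in $\Omega_k$, so $M_k<R_k$ follows from (B.1).

We next record two estimates for states very close to the fold. By (3.1), step $j$ accepts a point whose first coordinate is within $j^{-2}$ of $\beta$ or of $R_j$ with probability $O(j^{-2})$. By Borel–Cantelli, for large $k$,

$$\min\big(\beta-x_k,\ R_{j(k)}-x_k\big)\ge j(k)^{-2}.\tag{B.4}$$

Let $\mathcal N$ be the set of indices $k$ for which $j=j(k)\ge1$ satisfies $T_1^j\in\mathcal U$ and $R_j-x_k<3s_j$. Consider

$$f_j=\frac{\mathbf 1\{T_1^j\in\mathcal U,\ 0<R_j-x<3s_j\}}{\max(\beta-x,\,j^{-2})}.$$

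By (B.1) and the bound $\pi_1\le C(\beta-x)^h$,

$$\int_{\Omega_j}f_j\,(\pi+d_j)\le C\big(s_j^{\min(h,1)}+s_j\log j\big).$$

Lemma 4.1 and (B.4) now give

$$\frac1K\sum_{k\le K,\ k\in\mathcal N}\frac1{\beta-x_k}=O(K^{-c}).\tag{B.5}$$

It remains to show that $R_K<\beta$. Since $m_k\to0$, (B.2) gives $\mu_K(\phi_{K,\beta})\le g+o(1)$. If $R_K\ge\beta+s_K$, then $G_K(R_K)\le\mu_K(\phi_{K,\beta})$, which contradicts (B.3) at large update times. Hence $R_j<\beta+2s_j$ for all large $j$.

For large $K$, every $k\le K$ with $\beta-x_k<s_K$ is itself large, and so belongs to $\mathcal N$. By (B.5),

$$G_K(\beta)\le\mu_K(\phi_{K,\beta})+o(1)\le g+o(1).$$

Since $G_K$ is decreasing, (B.3) forces $R_K<\beta$. ∎

### B.2. Speed of the fold

The idea is to average the balance equation (B.3) over all levels that the fold crosses in a time window. This turns the singularity $1/(z-x_k)$ into a logarithm.

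*Proof of Lemma 4.7.* Fix a small $\delta>0$. For large $l$, write

$$K=K_l,\quad K'=K_{l+1},\quad\epsilon=\beta-Z_K,\quad\Delta=Z_{K'}-Z_K.$$

We may assume that $\Delta>0$. For $z\in(Z_K,Z_{K'}]$, let $\tau\in(K,K']$ be the first time at which $Z_\tau\ge z$. This is an update time, and $R_\tau\ge z$. For every $k\le\tau$ we have $x_k<Z_{k-1}<z$. Thus (B.2) and (B.3) give, uniformly in $z$,

$$
g+\omega-o(1)\le G_\tau(z)\le\bar\mu_\tau(\phi_{K,z})+\frac1K\sum_{k\le K'}\frac{\mathbf 1\{Z_{k-1}<z<x_k+s_K\}}{z-x_k}+o(1).\tag{B.6}
$$

We average the two terms on the right over $z$.

**The equilibrium term.** The indices $k<k_0$ and $k=\tau$ contribute at most $k_0/(Ks_K)=o(1)$ to $\bar\mu_\tau(\phi_{K,z})$. For the other indices we have $Z_k<z$, and

$$(1-m_k)\,\pi(\phi_{K,z}\mid\Omega_k)\le\int_\alpha^{Z_k}\frac{\pi_1(x)}{z-x}\,dx.$$

Split this integral into three ranges.

- Where $z-x\ge\epsilon/\delta$, we have $\beta-x\le(1+\delta)(z-x)$. This range contributes at most $(1+\delta)g$.
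- The range $\delta\epsilon\le z-x\le\epsilon/\delta$ contributes at most $C(\epsilon/\delta)^h\log(1/\delta)=o(1)$.
- Where $z-x\le\delta\epsilon$, we have $\pi_1(x)\le(1+C\delta)A\epsilon^h$. This range contributes at most $(1+C\delta)A\epsilon^h\log_+\big(\epsilon/(z-Z_k)\big)$.

The last logarithm decreases in $z$. For each $k$, therefore,

$$
\frac1\Delta\int_{Z_K}^{Z_{K'}}\mathbf 1\{z>Z_k\}\log_+\frac\epsilon{z-Z_k}\,dz\le\frac1\Delta\int_0^\Delta\log\frac\epsilon y\,dy=1+\log\frac\epsilon\Delta.
$$

Now use $1/\tau\le1/K$ and $K^{-1}\sum_{k\le K'}(1-m_k)^{-1}\to1+\delta$. The average of the equilibrium term is at most

$$(1+C\delta)\big(g+A\epsilon^h\log(\epsilon/\Delta)\big)+o(1).$$

**The near-fold term.** Put $y_k=\max(Z_K,Z_{k-1})-x_k$. The $k$th summand in (B.6) vanishes unless $y_k<s_K$. Since $Z_K\to\beta$, such an index $k$ is large. It satisfies

$$R_{j(k)}-x_k\le y_k<s_K\le3s_{j(k)}.$$

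So $k\in\mathcal N$, and (B.4) gives $y_k\ge(K')^{-2}$. The integral of this summand over $z$ is at most

$$\log\Big(1+\frac\epsilon{y_k}\Big)\le C\log K\,\frac\epsilon{y_k+\epsilon}\le C\log K\,\frac\epsilon{\beta-x_k}.$$

For the first inequality, treat the cases $y_k\ge\epsilon$ and $y_k<\epsilon$ separately. By (B.5), the average of the near-fold term is at most $(\epsilon/\Delta)K^{-c}$.

Combining the two estimates, we obtain for large $l$

$$\omega-C\delta\le(1+C\delta)A\epsilon^h\log\frac\epsilon\Delta+\frac\epsilon\Delta K^{-c}.$$

If the last term exceeds $\delta$, then $\Delta/\epsilon\le K^{-c}/\delta$. Otherwise $\log(\epsilon/\Delta)\ge\zeta\epsilon^{-h}$, provided that $\delta$ was chosen small enough in terms of $\zeta$. Since $\Delta/\epsilon=1-\epsilon_{l+1}/\epsilon_l$, the lemma follows after decreasing $c$. ∎

### B.3. Converse in one dimension

*Proof of Lemma 4.8.* When $n=1$, we have $[\beta-\rho,R_k)\subset\Omega_k$ for large $k$. Fix an integer $N\ge2$, and now let $K_l=N^lK_U$. For large $L$, telescoping gives $l\in[L/2,L-2]$ with

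$$M-M_{K_l}\le C/L,\qquad\text{where } M:=M_{K_{l+2}}.$$

We claim that some update time $K\in[K_{l+1},K_{l+2}]$ has $R_K\le M+1/L$. Otherwise $[M,M+1/L]\subset\Omega_k$ throughout this period. The 1-Lipschitz function $(x-M)_+$ would then have integral zero under $\mu_{K_{l+2}}$ and at least $cL^{-h-2}$ under $\bar\mu_{K_{l+2}}$. This contradicts Lemma 4.2.

Fix such a $K$. With $y=(C+1)/L$, we have $R_k>M_{K_l}\ge R_K-y$ for all $k\in[K_l,K]$. Apply Lemma 4.2 to $1/\max(R_K-x,y)$, which is $O(L^2)$-Lipschitz. This function is uniformly bounded to the left of $\beta-\rho$, so the mass hidden there costs only $o(1)$. We obtain

$$G_K(R_K)\ge\Big(1-\frac1N\Big)\int_\alpha^{R_K-y}\frac{\pi(x)}{R_K-x}\,dx-o(1).$$

Put $\epsilon=\beta-R_K$, and suppose first that $\epsilon\ge(\log L)^{-2/h}$. Then $\log(\epsilon/y)\sim\log L$. The range $R_K-x\ge\epsilon$ contributes at least $g-o(1)$ to the integral. The range $y\le R_K-x\le\epsilon$ contributes at least $(1-o(1))A\epsilon^h\log L$. By (B.3),

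$$A\epsilon^h\log L\le\frac N{N-1}(g+\omega)-g+o(1).$$

This bound is trivial for smaller $\epsilon$.

Finally, $\beta-M_k\le\epsilon+y$ for all $k\in[K_L,K_{L+1}]$, and $\log\log k\sim\log L$ in this range. Let $L\to\infty$ and then $N\to\infty$. ∎
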